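\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\xs}{x^\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}

\title[IHT at a random level]{IHT at a random level: Optimal projection complexity for accelerated hard thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An iteration of iterative hard thresholding (IHT) pays for a gradient and for a projection onto a non-convex model. We determine how far momentum can reduce the number of projections. Let the atomic set and the restricted condition number $\kappa$ be arbitrary, and let a projection keep up to $\ell k$ atoms. An accelerated IHT variant then matches the loss of every $k$-atom signal up to $\zeta$, using $O(\sqrt\kappa\log\frac1\zeta)$ gradients and $O((\sqrt\kappa+\frac\kappa\ell)\log\frac1\zeta)$ projections. We prove a matching lower bound on projections for all randomized algorithms, even for noiseless least squares with a known matrix. Over general atomic sets, full acceleration is therefore possible exactly when projections may keep $\Omega(\sqrt\kappa\,k)$ atoms. The main tool is a Pythagorean inequality for hard thresholding at a random level.
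\end{abstract}

\maketitle

\section{Introduction}

For a smooth, strongly convex function with condition number $\kappa$, momentum lowers the cost of reaching accuracy $\zeta$ from $O(\kappa\log\frac1\zeta)$ to $O(\sqrt\kappa\log\frac1\zeta)$ iterations \cite{N04}. Under a convex constraint, it saves gradients and projections alike. We ask whether both savings survive in the problem
\begin{equation}\label{eq:problem}
\underset{x\in\R^n}{\text{minimize}}\quad f(x)\qquad\text{subject to}\quad\|x\|_{0,\A}\le k,
\end{equation}
where $x$ must be a combination of $k$ atoms from a set $\A$. Here a projection may be a singular value decomposition or a combinatorial search, and it often dominates the running time.

Khanna and Kyrillidis \cite{KK} analyze IHT with momentum for general $\A$. Their main theorem gives linear convergence for least squares under a restricted isometry property (RIP) of order $3k$. Its range of momentum parameters is nonempty only if $\frac{2(\kappa-1)}{\kappa+1}<(\frac{1+\sqrt5}{2})^{-2}$, which forces $\kappa<1.48$, and its rate is no better than that of plain IHT. They ask for conditions under which momentum improves the dependence on $\kappa$. The global guarantees we know for large $\kappa$ concern particular models and use at least order $\kappa\log\frac1\zeta$ projections; see Section~\ref{sec:related}.

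We show that the answer depends on the \emph{level} of the projections, that is, on how many atoms they may keep. Suppose levels up to $\ell k$ are available.
\begin{itemize}
\item For every $\A$, every $\kappa$ and every loss with restricted curvature of order $O(\kappa k)$, it suffices to use $O(\sqrt\kappa\log\frac1\zeta)$ gradients and $O((\sqrt\kappa+\kappa/\ell)\log\frac1\zeta)$ projections (Theorem~\ref{thm:upper}). Once $\ell\ge36\sqrt\kappa$, an iteration takes one gradient and two projections, as in \cite{KK}.
\item The number of projections is optimal up to an absolute constant, for all $k$, all $\ell$ and all $\kappa>20$. The order $\kappa k$ is necessary too (Theorem~\ref{thm:lower}). In particular, every method that projects at level $O(k)$, including that of \cite{KK} with any momentum, needs $\Omega(\kappa\log\frac1\zeta)$ projections on some atomic set.
\item The accelerated gradient count persists under constant-factor approximate projections (Appendix~\ref{app:inexact}). An extension to approximate projections was conjectured in \cite{KK}.
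\end{itemize}

\section{Problem statement}

\subsection{Low-dimensional structures}
Let $\A\subseteq\R^n$ be any set of atoms, and let $\Sigma_j=\{x:\|x\|_{0,\A}\le j\}$ be the set of linear combinations of at most $j$ of them. Examples are sparse vectors, overlapping groups, low-rank matrices and signals sparse in a coherent dictionary. The \emph{projection at level $j$} is
\[
\Pi_j(y)\in\operatorname*{arg\,min}_{x\in\Sigma_j}\|y-x\|,
\]
where $\|\cdot\|$ is the Euclidean norm and ties are broken arbitrarily. As in \cite{KK}, we assume that the projections we call exist and are exact. We write $P_W$ for the orthogonal projection onto a subspace $W$.

\subsection{Loss function $f$}
\begin{definition}\label{def:rsc}
Let $0<\alpha\le\beta$. A differentiable $f$ is $\alpha$-restricted strongly convex and $\beta$-restricted smooth over $\Sigma_s$ if
\[
\tfrac\alpha2\|y-x\|^2\le f(y)-f(x)-\ip{\nabla f(x)}{y-x}\le\tfrac\beta2\|y-x\|^2\qquad\forall x,y\in\Sigma_s .
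\]
We call $s$ the order, and $\kappa=\beta/\alpha$ the restricted condition number.
\end{definition}
A matrix $\Phi$ has the RIP of order $s$ if $\alpha\|x\|^2\le\|\Phi x\|^2\le\beta\|x\|^2$ on $\Sigma_s$. For $f(x)=\frac12\|b-\Phi x\|^2$, the RIP of order $2s$ implies Definition~\ref{def:rsc}.

\subsection{Optimization criterion}
Problem \eqref{eq:problem} is NP-hard, and we use the standard relaxation \cite{JTK,AS}. We look for $\widehat x\in\Sigma_s$ with $f(\widehat x)\le f(\xs)+\zeta$, where $\xs\in\Sigma_k$ is arbitrary and $s$ does not depend on $\zeta$. We do not assume that $\nabla f(\xs)$ is small. For least squares we also want a point of $\Sigma_k$ close to $\xs$. An integer \emph{level budget} $\ell\ge1$ is given, and only the projections $\Pi_j$ with $j\le\ell k$ may be called.

\section{Accelerated IHT variant}

Proofs of acceleration over a convex set rest on the inequality $\|y-v\|^2+\|v-\xs\|^2\le\|y-\xs\|^2$ for the projection $v$ of $y$. Hard thresholding violates it. However, $v$ appears twice, and the two occurrences need not be the same point. We use a point $v$ that fits $y$ well to decrease the loss, and a random, sparser point $z$ to carry the momentum.

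Let $\theta_j=2/(j+1)$, and set
\begin{equation}\label{eq:param}
T=\lceil2\sqrt\kappa\,\rceil,\qquad L=\min\{\ell,12T\},\qquad
J=\begin{cases}1,&L=12T,\\ \lfloor48T/L\rfloor,&L<12T.\end{cases}
\end{equation}
Define the weights
\[
w_m=\frac{2m(1-\theta_m)}{L(L-1)}\quad(1\le m<L),\qquad
\pi_j=\frac{2j}{J(J+1)}\quad(1\le j\le J),
\]
and put $\omega=\sum_{j=1}^J\pi_j\big(1-\theta_j+\theta_j\sum_{m<L}w_m\big)$.

\begin{algorithm}[ht]
\caption{$\textsc{Threshold}(y)$}\label{alg:thr}
\begin{algorithmic}[1]
\STATE $p_0=0$.
\FOR{$j=1,\dots,J$}
\STATE $\bar y_j=\big(y-(1-\theta_j)p_{j-1}\big)/\theta_j$ \ and \ $p_j=(1-\theta_j)p_{j-1}+\theta_j\Pi_{Lk}(\bar y_j)$.
\ENDFOR
\STATE Draw $z$. For $1\le j\le J$ and $1\le m<L$, take $z=p_{j-1}$ with probability $\pi_j(1-\theta_j)/\omega$, and $z=\Pi_{mk}(\bar y_j)$ with probability $\pi_j\theta_jw_m/\omega$.
\STATE \textbf{return} $(v,z)$, where $v=p_J$.
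\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Accelerated IHT at a random level}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\alpha,\beta,k,\ell$ and the number of epochs $N$.
\STATE \textbf{Initialize:} $z_0=0$. Let $a_i=\frac{i}{2\beta}$, $A_i=\frac{i(i+1)}{4\beta}$ and $B_i=1+\alpha A_i$.
\FOR{each of $N$ epochs}
\STATE $x_0=z_0$
\FOR{$i=1,\dots,T$}
\STATE $u_i=(1-\theta_i)x_{i-1}+\theta_iz_{i-1}$
\STATE $y_i=\big(B_{i-1}z_{i-1}+\alpha a_iu_i-a_i\nabla f(u_i)\big)/B_i$
\STATE $(v_i,z_i)=\textsc{Threshold}(y_i)$
\STATE $x_i=(1-\theta_i)x_{i-1}+\theta_iv_i$
\ENDFOR
\STATE $z_0\leftarrow z_T$
\ENDFOR
\STATE \textbf{return} the point $\widehat x$ of least loss among the iterates $x_1,\dots,x_T$ of all epochs.
\end{algorithmic}
\end{algorithm}

When $J=1$, Algorithm~\ref{alg:thr} simply returns $v=\Pi_{Lk}(y)$ and $z=\Pi_{mk}(y)$ for a random $m$. In general only the drawn candidate is computed, so a call makes at most $J+1$ projections. Both outputs lie in $\Sigma_{JLk}$. Since $\theta_1=1$, we have $u_i,x_i\in\Sigma_{iJLk}$ for $i\ge1$ in every epoch. Thus $f$ is evaluated only on $\Sigma_s$, where
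\begin{equation}\label{eq:s}
s=TJLk\le48T^2k\le432\,\kappa k .
\end{equation}

\section{Theoretical study}

We first study one thresholding step, then one iteration, and then the whole run. The lower bound comes last. The lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}[Thresholding at a random level]\label{lem:level}
For every $\A$, $L\ge1$, $y\in\R^n$ and $\xs\in\Sigma_k$,
\[
\|y-\Pi_{Lk}(y)\|^2+\sum_{m=1}^{L-1}w_m\|\Pi_{mk}(y)-\xs\|^2\le\|y-\xs\|^2,
\qquad 1-\frac4L\le\sum_{m=1}^{L-1}w_m\le1 .
\]
\end{lemma}

So, for large $L$, a random level expands the squared distance to $\xs$ by a factor $1+O(1/L)$ in expectation, whatever the atoms. At the fixed level $Lk$, the worst-case factor is $1+\Theta(1/\sqrt L)$ already for plain sparsity \cite{SL}. The next lemma shows that the gains from the level $L$ and from the $J$ repetitions multiply.

\begin{lemma}[Pythagorean inequality]\label{lem:pyth}
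With the parameters \eqref{eq:param}, $1-\frac1{3T}\le\omega\le1$. For every $y\in\R^n$ and $\xs\in\Sigma_k$, the output of Algorithm~\ref{alg:thr} satisfies
\[
\|y-v\|^2+\omega\,\E\|z-\xs\|^2\le\|y-\xs\|^2 .
\]
\end{lemma}

\begin{lemma}[Iteration invariant]\label{lem:inv}
Let $f$ satisfy Definition~\ref{def:rsc} with $s$ as in \eqref{eq:s}, and let $\xs\in\Sigma_k$. Within an epoch, put
$V_i=A_i(f(x_i)-f(\xs))+\frac{B_i}2\|z_i-\xs\|^2$. Then
\[
A_i\big(f(x_i)-f(\xs)\big)+\omega\,\tfrac{B_i}2\,\E_i\|z_i-\xs\|^2\le V_{i-1}\qquad(1\le i\le T),
\]
where $\E_i$ is the expectation over the draw of $z_i$, given all earlier draws.
\end{lemma}

\noindent\textit{Proof ideas.}
The projection at level $(m+1)k$ fits $y$ at least as well as every point between $\Pi_{mk}(y)$ and $\xs$. This gives a Frank--Wolfe recursion across the levels, and we keep its negative quadratic term. The intermediate levels occur only in the analysis, which is why two projections can do the work of $L$. Lemma~\ref{lem:pyth} runs the same recursion across the repetitions. Lemma~\ref{lem:inv} then follows as in the convex case.

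\begin{theorem}\label{thm:upper}
Let $\A$, $k$ and $\ell$ be arbitrary, and let $f$ satisfy Definition~\ref{def:rsc} with $s$ as in \eqref{eq:s}. Algorithm~\ref{alg:main} evaluates $f$ and $\nabla f$ at most $3\sqrt\kappa\,N$ times each. It makes at most
\[
\big(6\sqrt\kappa+432\,\kappa/\ell\big)N
\]
projections, all of level at most $\ell k$. Its output lies in $\Sigma_s$, and for every $\xs\in\Sigma_k$,
\begin{equation}\label{eq:value}
\E\max\{f(\widehat x)-f(\xs),0\}\le\alpha\,(3/4)^N\|\xs\|^2 .
\end{equation}
If $f(x)=\frac12\|b-\Phi x\|^2$ with $b=\Phi\xs+\varepsilon$, and $\Phi$ has the RIP of order $2s$, then also
\begin{equation}\label{eq:dist}
\E\|\Pi_k(\widehat x)-\xs\|\le2\sqrt2\,(3/4)^{N/2}\|\xs\|+4\|\varepsilon\|/\sqrt\alpha .
\end{equation}
\end{theorem}

\begin{proof}
An epoch has $T\le3\sqrt\kappa$ iterations and at most $T(J+1)\le2T+48T^2/\ell$ projections. This gives the counts.

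The gap $f(x_i)-f(\xs)$ may be negative, so we stop the analysis when it first fails to be positive. Let $G_i$ be the indicator that every output candidate computed so far, in earlier epochs or up to iteration $i$ of this one, has loss above $f(\xs)$. Then $G_i\le G_{i-1}$ and $G_iV_i\ge0$; for $i=0$ the latter holds because $A_0=0$. Both $x_i$ and $G_i$ are determined before $z_i$ is drawn. As $\omega\le1$, Lemma~\ref{lem:inv} gives
\[
\omega\,\E_i[G_iV_i]\le G_iV_{i-1}\le G_{i-1}V_{i-1}.
\]
By Bernoulli's inequality $\omega^T\ge\frac23$, so $\E[G_TV_T]\le\frac32\E[G_0V_0]$. Next, $V_0=\frac12\|z_0-\xs\|^2$, while $T^2\ge4\kappa$ gives $A_T\ge1/\alpha$ and $B_T\ge2$. Hence
\[
\E\Big[G_T\Big(\frac{f(x_T)-f(\xs)}{\alpha}+\|z_T-\xs\|^2\Big)\Big]\le\frac34\,\E\big[G_0\|z_0-\xs\|^2\big].
\]
The pair $(G_T,z_T)$ is the pair $(G_0,z_0)$ of the next epoch. In the last epoch the left side is therefore at most $(3/4)^N\|\xs\|^2$. There, $\Delta:=\max\{f(\widehat x)-f(\xs),0\}$ is at most $G_T(f(x_T)-f(\xs))$. This proves \eqref{eq:value}.

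For least squares, $\|b-\Phi\widehat x\|\le\|\varepsilon\|+\sqrt{2\Delta}$, so $\sqrt\alpha\|\widehat x-\xs\|\le2\|\varepsilon\|+\sqrt{2\Delta}$. Also $\|\Pi_k(\widehat x)-\xs\|\le2\|\widehat x-\xs\|$. Jensen's inequality now gives \eqref{eq:dist}.
\end{proof}

For the lower bound we charge only for projections. A \emph{projection algorithm} knows $\Phi$, $b$ and all parameters. It may be randomized, and its computation is unlimited. It learns about $\A$ only through calls $(y,j)$, with any $y\in\R^n$ and $j\le\ell k$. A call returns $\Pi_j(y)$ and a decomposition of it into atoms. The output may be any vector.

\begin{theorem}\label{thm:lower}
Let $\kappa>20$, and let $k,\ell,s,Q$ be positive integers. There are a matrix $\Phi$ and a random pair $(\A,\xs)$ such that $\xs\in\Sigma_k$, $\Phi$ always has the RIP of order $s$ with $\alpha=1/\kappa$ and $\beta=1$, and the following holds. For every projection algorithm that receives $b=\Phi\xs$ and makes at most $Q$ calls, with probability at least $0.9$,
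\[
\|\widehat x-\xs\|>\frac14\exp\Big(-\frac{Q}{\max\{\sqrt\kappa/5,\ \kappa/(25\ell)\}}\Big)\|\xs\| .
\]
If $s\le\kappa k/36$, the right side can be replaced by $\frac14\|\xs\|$, however large $Q$ is.
\end{theorem}

\noindent\textit{Proof ideas.}
The signal lies at the end of a hidden path whose steps shrink geometrically. Each step competes with $m$ decoys that fit the queries slightly better, and a call exposes at most $\ell$ of them. If the steps shrink by the factor $q$, the condition number is $O((m+1)/(1-q)^2)$. Taking $m=0$ gives the term $\sqrt\kappa$, and taking $q=\frac12$ gives $\kappa/\ell$. Exact projections could expose hidden atoms through tiny chance correlations, so we add atoms that mask these. The proof is in Appendix~\ref{app:lower}.

\begin{corollary}
Let $\kappa>20$, $\zeta\le\frac18$ and $s\ge864\kappa k$. Consider noiseless least squares under the RIP of order $s$ with condition number $\kappa$, and the goal $\|\widehat x-\xs\|\le\zeta\|\xs\|$ with probability at least $\frac12$. In the worst case over dimensions and atomic sets, the optimal number of projections of level at most $\ell k$ is
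\[
\Theta\Big(\Big(\sqrt\kappa+\frac\kappa\ell\Big)\log\frac1\zeta\Big),
\]
with absolute implied constants.
\end{corollary}

\begin{proof}
The upper bound follows from \eqref{eq:dist} and Markov's inequality. For the lower bound, average over the instance in Theorem~\ref{thm:lower} and use $\log\frac1{4\zeta}\ge\frac13\log\frac1\zeta$.
\end{proof}

The gradient count in Theorem~\ref{thm:upper} matches the classical lower bound for smooth, strongly convex minimization \cite[Section 2.1.4]{N04}, which is the case $\A=\R^n$.

\section{Related work}\label{sec:related}

\emph{Related work on accelerated IHT variants.}
The closest predecessor is \cite{KK}, which builds on \cite{KC}. Heavy-ball variants for sparse recovery are analyzed under RIP conditions in \cite{SZZM}, and \cite{MM} retunes the parameters when consecutive supports agree. We know of no earlier global bound of $O(\sqrt\kappa\log\frac1\zeta)$ projections for general atoms, nor of a trade-off between the number of projections and their level for \eqref{eq:problem}.

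\emph{Related work on general models and large condition numbers.}
The guarantees for projected gradient descent over arbitrary models in \cite{B11,GD,TAG} need $\kappa$ below a small constant. For sparse vectors and low-rank matrices, Jain, Tewari and Kar \cite{JTK} allow any $\kappa$ by thresholding at level $O(\kappa^2k)$; see \cite{JRD} for overlapping groups. Liu and Barber \cite{LB}, and Axiotis and Sviridenko \cite{AS}, reach sparsity $O(\kappa k)$ by changing the thresholding rule or by adaptive regularization. These bounds use order $\kappa\log\frac1\zeta$ iterations. Lemma~\ref{lem:level} plays the role that relative concavity plays in \cite{LB}. For plain sparsity, \cite{LMW} shows, under a small-set expansion hypothesis, that output sparsity $O(\kappa^{1-\gamma}k)$ is unattainable in polynomial time for any fixed $\gamma>0$.

\emph{Related work on acceleration techniques.}
The outer loop of Algorithm~\ref{alg:main} is the restarted method of similar triangles \cite{GN}, and Lemma~\ref{lem:inv} adapts its usual analysis. The path in Theorem~\ref{thm:lower} is modeled on Nesterov's worst-case quadratic \cite{N04}. Hiding it in a random frame is a standard device against randomized algorithms \cite{WS}.

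\emph{Related work on Frank--Wolfe variants.}
The recursion behind Lemma~\ref{lem:level} comes from relaxed greedy approximation \cite{Jones,BCDD}. The update of $p_j$ in Algorithm~\ref{alg:thr} is the averaged projection step that \cite{AHHL,DZC} use for low-rank problems, with unaccelerated rates. Conditional gradient sliding \cite{LZ} uses an inner Frank--Wolfe loop to accelerate the gradient count, but not the number of linear minimizations. Our case $\ell=1$ behaves in the same way. Garber \cite{G26} proves lower bounds for convex problems accessed through sparse projections, also by limiting the number of directions that a call can expose.

\section{Overview and future directions}

Over general atomic sets, raising the level by a factor $\ell$ divides the number of projections by $\ell$, until the accelerated rate is reached at $\ell\asymp\sqrt\kappa$. Higher levels give no further gain in order.

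The results have limits. The constants are not optimized, and for $\kappa<1.48$ the theorem of \cite{KK} assumes a smaller order than ours. Our method needs $\alpha$ and $\beta$, its guarantee is in expectation, and we have not tested it numerically. Theorem~\ref{thm:lower} is a worst case over $\A$, so a specific model may admit fewer projections. We leave open whether a deterministic method attains the same trade-off, and whether approximate projections benefit from higher levels as exact ones do.

\appendix

\section{Proofs of Lemmas \ref{lem:level}--\ref{lem:inv}}\label{app:lemmas}

We use the identity
\begin{equation}\label{eq:id}
\|y-(1-\theta)p-\theta\xs\|^2=(1-\theta)\|y-p\|^2+\theta\big(\|y-\xs\|^2-(1-\theta)\|p-\xs\|^2\big)
\end{equation}
and the implication
\begin{equation}\label{eq:tele}
d_j\le(1-\theta_j)d_{j-1}+\theta_jc_j\quad(1\le j\le r)
\qquad\Longrightarrow\qquad
d_r\le\sum_{j=1}^r\frac{2j}{r(r+1)}\,c_j .
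\end{equation}
To prove \eqref{eq:tele}, multiply the $j$-th inequality by $j(j+1)/2$ and sum. The weights on its right side add up to one.

\subsection{Proof of Lemma \ref{lem:level}}
For $L=1$ the sums are empty, and the claim is the optimality of $\Pi_k(y)$. Let $L\ge2$ and $d_m=\|y-\Pi_{(m+1)k}(y)\|^2$. The point $(1-\theta_m)\Pi_{mk}(y)+\theta_m\xs$ lies in $\Sigma_{(m+1)k}$. So \eqref{eq:id} gives
\[
d_m\le(1-\theta_m)d_{m-1}+\theta_m\big(\|y-\xs\|^2-(1-\theta_m)\|\Pi_{mk}(y)-\xs\|^2\big).
\]
Applying \eqref{eq:tele} with $r=L-1$ proves the main inequality. Since $m\theta_m\le2$,
\[
0\le1-\sum_{m<L}w_m=\sum_{m<L}\frac{2m\theta_m}{L(L-1)}\le\frac4L .
\]
This completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:pyth}}
We have $1-\omega=(1-\sum_mw_m)\sum_j\pi_j\theta_j\ge0$. If $L=12T$ and $J=1$, this is at most $4/L=1/(3T)$. Otherwise $\sum_j\pi_j\theta_j\le4/(J+1)$ and $L(J+1)>48T$, so $1-\omega\le\frac{16}{L(J+1)}<\frac1{3T}$.

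By construction, $y-p_j=\theta_j(\bar y_j-\Pi_{Lk}(\bar y_j))$ and $\theta_j(\bar y_j-\xs)=y-(1-\theta_j)p_{j-1}-\theta_j\xs$. Apply Lemma~\ref{lem:level} to $\bar y_j$, multiply by $\theta_j^2$, and use \eqref{eq:id}. This gives
\[
\|y-p_j\|^2\le(1-\theta_j)\|y-p_{j-1}\|^2+\theta_j\big(\|y-\xs\|^2-R_j\big),
\]
where
\[
R_j=(1-\theta_j)\|p_{j-1}-\xs\|^2+\theta_j\sum_{m<L}w_m\|\Pi_{mk}(\bar y_j)-\xs\|^2 .
\]
By \eqref{eq:tele}, $\|y-p_J\|^2+\sum_j\pi_jR_j\le\|y-\xs\|^2$. The sum equals $\omega\,\E\|z-\xs\|^2$. \qed

\subsection{Proof of Lemma \ref{lem:inv}}
Let $h(x)=f(u_i)+\ip{\nabla f(u_i)}{x-u_i}$ and
\[
\psi(x)=a_i\big(h(x)+\tfrac\alpha2\|x-u_i\|^2\big)+\tfrac{B_{i-1}}2\|x-z_{i-1}\|^2 .
\]
Since $B_i=B_{i-1}+\alpha a_i$ and $\nabla\psi(y_i)=0$, we have $\psi(x)=\psi(y_i)+\frac{B_i}2\|x-y_i\|^2$. Lemma~\ref{lem:pyth} and restricted strong convexity give
\begin{equation}\label{eq:psi}
\psi(v_i)+\omega\tfrac{B_i}2\E_i\|z_i-\xs\|^2\le\psi(\xs)\le a_if(\xs)+\tfrac{B_{i-1}}2\|z_{i-1}-\xs\|^2 .
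\end{equation}
Next, $x_i-u_i=\theta_i(v_i-z_{i-1})$, $A_i\theta_i=a_i$, $A_i(1-\theta_i)=A_{i-1}$, and $\beta A_i\theta_i^2=\frac i{i+1}\le B_{i-1}$. Restricted smoothness and $h(x_{i-1})\le f(x_{i-1})$ yield
\[
A_if(x_i)\le A_{i-1}h(x_{i-1})+a_ih(v_i)+\tfrac{B_{i-1}}2\|v_i-z_{i-1}\|^2\le A_{i-1}f(x_{i-1})+\psi(v_i).
\]
Combine this with \eqref{eq:psi} and subtract $A_if(\xs)$. Definition~\ref{def:rsc} was used only at $u_i,x_{i-1},x_i,\xs\in\Sigma_s$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

The notation of this appendix is independent of that of the algorithms. The construction has two parameters, $q\in[\frac12,1)$ and an integer $m\ge0$, which we choose at the end. They will satisfy
\begin{equation}\label{eq:k0}
\kappa_0:=1+(1+2m')\Big(\frac{1+q}{1-q}\Big)^2<\kappa,\qquad\text{where } m'=\min\{m,\lfloor s/k\rfloor\}.
\end{equation}
Put $R=\lfloor m/\ell\rfloor+1$, $j_*=1+\lfloor Q/R\rfloor$ and $M=\max\{s,\ell k\}$. Fix an integer $S>j_*+1$ with $q^{2(S-1-j_*)}\le\frac12$. The letters $c,C$ denote positive constants that depend only on the quantities fixed so far. We then take $\eta\in(0,\frac12]$ small, and finally a dimension $D$ large. Thus $c$ and $C$ depend on neither $\eta$ nor $D$.

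\subsection{The instance}
Let $X=\mathcal E\oplus\mathcal N$ be an orthogonal sum of two spaces of dimension $D$. The ambient space is $X^{M+1}$, with blocks $0,\dots,M$, and we identify $X$ with block $0$. Let $\Phi$ be the orthogonal projection with kernel $\mathcal N$.

Draw independent, uniformly random orthonormal families in $\mathcal N$ and $\mathcal E$, whose members we call \emph{frame vectors}. The family in $\mathcal N$ is $n_1,\dots,n_{S+1}$. The family in $\mathcal E$ consists of
\begin{itemize}
\item vectors $e_1,\dots,e_S$;
\item vectors $u_{j,i}$ for $1\le j\le S$ and $1\le i\le m$;
\item $k-1$ \emph{locks} for each pair $(j,i)$ with $1\le j\le S$ and $1\le i\le m+1$.
\end{itemize}
Set $e_{S+1}=0$, fix numbers $1/\sqrt2\le\rho_1<\dots<\rho_m<1$, and define for $1\le j\le S$
\[
\phi_j=e_j+qn_j,\qquad g_{j,i}=\rho_iu_{j,i}\quad(i\le m),\qquad g_{j,m+1}=n_{j+1}-qe_{j+1}.
\]
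These vectors are nonzero and mutually orthogonal, and $\|g_{j,i}\|$ is strictly increasing in $i$.

\emph{Nodes.} Starting from $a_{0,m+1}=0$, define the nodes of stage $j=1,\dots,S$ by
\[
a_{j,i}=a_{j-1,m+1}+q^{j-1}(\phi_j+g_{j,i}),\qquad1\le i\le m+1 .
\]
Those with $i\le m$ are the decoys. With $h_j=\phi_j+g_{j,m+1}$, let
\[
\xs=a_{S,m+1}=\sum_{j=1}^Sq^{j-1}h_j .
\]
Since $\Phi h_j=e_j-qe_{j+1}$, we have $b=\Phi\xs=e_1$.

\emph{Groups.} The group of a node $a$ consists of its $k-1$ locks and the vector
$\tilde a=a+\eta^{-2}\cdot(\text{sum of its locks})$. So $a$ is a combination of the $k$ members of its group. For $k=1$ the group is just $\{a\}$.

\emph{Masks.} The masks are $M+1$ subspaces: the blocks $V_1,\dots,V_M$, and $V_0=\{(\eta w,w,\dots,w):w\in X\}$. They have two properties.
\begin{itemize}
\item[(M1)] If $z$ lies in a sum of at most $M$ masks, then $\|P_Xz\|\le\eta\|z-P_Xz\|$. Indeed, either $V_0$ is absent and $P_Xz=0$, or some other $V_i$ is absent and block $i$ of $z$ equals $P_Xz/\eta$.
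\item[(M2)] Every $r=(r_0,\dots,r_M)$ has $\max_i\|P_{V_i}r\|\ge c\eta\|r\|$. This follows from $\|P_{V_i}r\|=\|r_i\|$ for $i\ge1$ and $\|P_{V_0}r\|=\|\eta r_0+r_1+\dots+r_M\|/\sqrt{\eta^2+M}$.
\end{itemize}

Let $\A$ be the union of all groups and masks. Then every node, and in particular $\xs$, lies in $\Sigma_k$. An \emph{element} is a mask or the line through a group member. So $\Sigma_t$ is the finite union of the sums of at most $t$ elements.

Fix an order on the sets of element labels in which smaller sets come first. On the call $(y,t)$, the oracle selects the first set of size at most $t$ whose sum is nearest to $y$. It returns the orthogonal projection onto that sum, split by a fixed rule into one term per element.

\subsection{Restricted isometry}
First let $v$ be a combination of at most $s/k$ nodes. It can be written as
\[
v=\sum_jw_jh_j+\sum_j\sum_{i\le m}t_{j,i}(\phi_j+g_{j,i}),
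\]
with at most $m'$ nonzero $t_{j,i}$ for each $j$. Put $t_j=\sum_it_{j,i}$, $U=\sum_{j,i}\rho_i^2t_{j,i}^2$ and $w_0=0$. By Cauchy--Schwarz, $\sum_jt_j^2\le2m'U$.

The coordinate of $v$ along $e_j$ is $\gamma_j=w_j+t_j-qw_{j-1}$, and $\|\Phi v\|^2=\|\gamma\|^2+U$. Hence
\[
(1-q)\|w\|\le\|\gamma\|+\sqrt{2m'U}\le\sqrt{1+2m'}\,\|\Phi v\| .
\]
The coordinate along $n_j$ is $q\gamma_j+(1+q^2)w_{j-1}$ for $j\le S$, and $w_S$ for $j=S+1$. Therefore
\[
\|P_{\mathcal N}v\|\le q\|\gamma\|+(1+q^2)\|w\|\le\frac{1+q}{1-q}\sqrt{1+2m'}\,\|\Phi v\|,
\]
and so $\|v\|^2\le\kappa_0\|\Phi v\|^2$.

Now let $x\in\Sigma_s$, and write $x=v+v'+\lambda+z$. Here $z$ is the mask part and $\lambda$ is a combination of locks. The vector $v$ combines the nodes whose groups are used completely, of which there are at most $s/k$, and $v'$ combines the other nodes. If $\tilde a$ has coefficient $t$ and one of its locks is unused, then $\lambda$ has coordinate $t/\eta^2$ along that lock. Thus $\|v'\|\le C\eta^2\|\lambda\|$.

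Put $x'=v+\lambda+(z-P_Xz)$. The three terms are orthogonal, as are their images under $\Phi$, and $\Phi$ fixes the last two. So $\|x'\|^2\le\kappa_0\|\Phi x'\|^2$. By (M1) and the bound on $v'$, we have $\|x-x'\|\le C\eta\|x'\|$. Since $\kappa_0<\kappa$, for small $\eta$ we get $\kappa^{-1}\|x\|^2\le\|\Phi x\|^2\le\|x\|^2$.

\subsection{What one call can reveal}
A \emph{state} is a pair $(j,i)$ with $1\le j\le j_*$ and $0\le i\le m$. Its revealed nodes are those of the stages below $j$, together with $a_{j,1},\dots,a_{j,i}$. Its revealed frame vectors are $e_1,\dots,e_j$, $n_1,\dots,n_j$, and the $u$-vectors and locks of the revealed nodes. Let $K$ be the span of the revealed frame vectors and $H$ the span of the others. Groups of revealed nodes lie in $K$.

The \emph{successor} of $(j,i)$ is $(j,i+\ell)$ if $i+\ell\le m$, and $(j+1,0)$ otherwise. So each stage takes $R$ steps, and $Q$ steps from $(1,0)$ end in stage $j_*$.

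Call $y$ \emph{typical} for a state if, for every sum $Z$ of at most $M$ masks (including $Z=\{0\}$),
\begin{equation}\label{eq:typ}
\|P_Hw\|\le\eta^2\|w\|\qquad\text{for all }w\in(I-P_Z)\big(\spn(y)+K\big).
\end{equation}

\begin{lemma}\label{lem:call}
Let $\eta$ be small enough, and let $y$ be typical for $(j,i)$. At any level up to $\ell k$, the oracle selects only masks and members of groups of nodes that the successor state reveals.
\end{lemma}

\begin{proof}
Let $p$ be the answer and $r=y-p$. Then $r$ is orthogonal to every selected element. Let $Z$ be the sum of the selected masks, and let $p_0\in K\oplus H$ be the sum of the terms of $p$ that do not come from masks.

\emph{Step 1: the hidden part of the residual.} We claim that
\begin{equation}\label{eq:xi}
P_Hr=-P_Hp_0+\xi,\qquad\|\xi\|\le6\eta^2\|r\| .
\end{equation}
Let $w=(I-P_Z)(y-P_Kp_0)$. Since $r\perp Z$, we have $r=w-(I-P_Z)P_Hp_0$, and so $\xi=P_Hw+P_HP_ZP_Hp_0$. Property (M1) gives $\|P_HP_ZP_H\|\le\eta^2$. With \eqref{eq:typ}, this yields $\|\xi\|\le\eta^2(\|w\|+\|P_Hp_0\|)$. Also $\|w\|\le\|r\|+\|P_Hp_0\|$ and $\|P_Hp_0\|\le\|r\|+\|\xi\|$. Hence $\|\xi\|\le\eta^2(3\|r\|+2\|\xi\|)$, and $\eta\le\frac12$ gives \eqref{eq:xi}.

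\emph{Step 2: selected terms are not small.} Let $v$ be the sum of a nonempty set of terms of $p_0$. Then $v\ne0$, because the selected set has minimal size. Delete these terms from $p$ and use one freed place for the best mask. By (M2) and $r\perp v$, the new squared residual is at most $(1-c^2\eta^2)(\|r\|^2+\|v\|^2)$. By optimality it is at least $\|r\|^2$. Therefore
\begin{equation}\label{eq:big}
v\ne0\qquad\text{and}\qquad\|v\|\ge c\eta\|r\| .
\end{equation}

\emph{Step 3: an unrevealed group is selected completely or not at all.} Let $a$ be an unrevealed node whose group has a selected member. Let $t_a$ be the coefficient of $\tilde a$, with $t_a=0$ if $\tilde a$ is not selected. The terms of this group add up to
\[
v_a=t_aa+\sum_\lambda\ip{p_0}{\lambda}\lambda,
\]
where $\lambda$ runs over the locks of $a$. These lie in $H$, so $\ip{p_0}\lambda=\ip\xi\lambda-\ip r\lambda$. A selected lock is orthogonal to $r$, and thus has $|\ip{p_0}\lambda|\le6\eta^2\|r\|$. An unselected lock has $\ip{p_0}\lambda=t_a/\eta^2$.

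If $\tilde a$ is not selected, it follows that $\|v_a\|\le C\eta^2\|r\|$. If $\tilde a$ is selected and $\nu\ge1$ of the locks are not, then
\[
0=\eta^2\ip r{\tilde a}=\eta^2\ip ra+\sum_{\lambda\text{ unselected}}\ip\xi\lambda-\nu\,t_a/\eta^2 .
\]
So $|t_a|/\eta^2\le C\eta^2\|r\|$, and again $\|v_a\|\le C\eta^2\|r\|$. For small $\eta$, both cases contradict \eqref{eq:big}. Hence all $k$ members are selected, and we call $a$ selected. Applying \eqref{eq:big} to $t_a\tilde a$ and to $v_a$, we obtain
\begin{equation}\label{eq:ta}
t_a\ne0,\qquad\|v_a-t_aa\|\le C\eta^2\|r\|,\qquad|t_a|\ge c\eta\|r\| .
\end{equation}
In particular, at most $\ell$ unrevealed nodes are selected.

\emph{Step 4: exchange.} Suppose the lemma fails. Then one of the following two cases occurs. In each, we replace some selected unrevealed nodes by a single node.

(a) A node of a stage above $j$ is selected. Let $j'$ be the largest such stage. Replace all selected nodes of stage $j'$ by $a_{j'-1,m+1}$, adding their coefficients. The combination of nodes changes by
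\[
d=-q^{j'-1}\sum_{i'}t_{a_{j',i'}}(\phi_{j'}+g_{j',i'})\in H .
\]
The vector $p_0+d$ involves only locks and nodes of stages below $j'$, so it is orthogonal to $d$. Thus $\|p_0+d\|^2-\|p_0\|^2=-\|d\|^2$.

(b) No node of a stage above $j$ is selected, but $a=a_{j,i'}$ is selected for some $i'>i+\ell$. By Step 3, some $a_{j,i''}$ with $i<i''\le i+\ell$ is not selected. Replace $a$ by it, so that $d=t_aq^{j-1}(g_{j,i''}-g_{j,i'})\in H$. In $p_0$, only $a$ contributes along $g_{j,i'}$, and nothing contributes along $g_{j,i''}$. Hence
\[
\|p_0+d\|^2-\|p_0\|^2=t_a^2q^{2j-2}\big(\|g_{j,i''}\|^2-\|g_{j,i'}\|^2\big)\le-c\|d\|^2 .
\]

In both cases $\|d\|\ge c|t_a|$ for each replaced node $a$. By \eqref{eq:ta}, $d\ne0$ and $\eta\|r\|\le C\|d\|$. Let $\Lambda$ be the sum of $v_a-t_aa$ over the replaced nodes, and let $p'=p+d-\Lambda$. This point drops at least $k$ elements of $p$ and adds at most $k$, so it is feasible.

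The vector $\Lambda$ is a combination of selected locks, so it is orthogonal to $r$ and $d$. By \eqref{eq:xi} and \eqref{eq:ta}, both $\|\xi\|$ and $\|\Lambda\|$ are at most $C\eta\|d\|$. Using \eqref{eq:xi} and $d\in H$,
\[
\|y-p'\|^2-\|r\|^2=\|p_0+d\|^2-\|p_0\|^2-2\ip\xi d+\|\Lambda\|^2\le(-c+C\eta)\|d\|^2<0
\]
for small $\eta$. This contradicts the optimality of $p$.
\end{proof}

\subsection{The whole run}
We may assume that the algorithm makes exactly $Q$ calls. Consider a simulated run that starts in state $(1,0)$, which reveals $b=e_1$. Each call moves to the successor state. It is answered by the oracle's rule, restricted to the masks and to the groups of the nodes revealed in that successor state. In this run, each query is a function of the algorithm's random seed and of the frame vectors revealed before the call. The same holds for the output $\widehat x$ and the final state.

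Let $F$ be the number of frame vectors. Given the seed and the revealed vectors, each unrevealed one is uniform on the unit sphere of a space of dimension at least $D-F$. Let $W$ be a subspace of dimension at most $F+1$ determined by the same data. Then the squared Frobenius norm of $P_HP_W$ has mean at most $F(F+1)/(D-F)$, so
\[
\Pr\big[\|P_HP_W\|>\eta^2\big]\le\frac{F(F+1)}{\eta^4(D-F)} .
\]
Apply this to the at most $2^{M+1}Q$ subspaces that \eqref{eq:typ} associates with the queries. In the final state, apply it also to the line through $w=\widehat x-P_K\xs$. This is allowed, because $P_K\xs=a_{j_*-1,m+1}+q^{j_*-1}\phi_{j_*}$ depends only on revealed vectors. For $D$ large, independently of the algorithm, none of these bad events occurs with probability at least $0.9$.

In that case all queries are typical. By Lemma~\ref{lem:call} and induction, the true run equals the simulated one. Moreover,
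\[
\|\widehat x-\xs\|^2=\|w-P_H\xs\|^2\ge\|w\|^2-2\eta^2\|w\|\|P_H\xs\|+\|P_H\xs\|^2\ge(1-\eta^4)\|P_H\xs\|^2 .
\]
The $h_j$ are orthogonal, and $h_j\in H$ for $j>j_*$. Also $\|h_j\|^2\le2(1+q^2)$, with equality for $j<S$. Summing geometric series gives
\[
\|P_H\xs\|^2\ge\big(q^{2j_*}-q^{2(S-1)}\big)\|\xs\|^2\ge\tfrac12q^{2j_*}\|\xs\|^2 .
\]
Since $q\ge\frac12$, we conclude that
\begin{equation}\label{eq:final}
\|\widehat x-\xs\|>\tfrac12q^{j_*}\|\xs\|\ge\tfrac14\,q^{\lfloor Q/R\rfloor}\|\xs\| .
\end{equation}

\subsection{Choice of $q$ and $m$}
Recall that $\kappa>20$.
\begin{itemize}
\item Take $m=0$ and $\frac{1+q}{1-q}=\sqrt{\kappa/2}>3$. Then $q>\frac12$, $\kappa_0=1+\kappa/2$ and $R=1$. Also $\log\frac1q\le\frac{2}{\sqrt{\kappa/2}-1}\le\frac5{\sqrt\kappa}$. So $q^{\lfloor Q/R\rfloor}\ge e^{-5Q/\sqrt\kappa}$.
\item Take $q=\frac12$ and $m=\lfloor\kappa/36\rfloor$. Then $\kappa_0=10+18m'\le10+\kappa/2$ and $R\ge\frac{m+1}\ell\ge\frac\kappa{36\ell}$. Since $36\log2<25$, we get $q^{\lfloor Q/R\rfloor}\ge e^{-25\ell Q/\kappa}$.
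\item If $s\le\kappa k/36$, take $q=\frac12$ and $m=\ell Q$. Then $m'\le\kappa/36$, so $\kappa_0\le10+\kappa/2$. Here $R=Q+1$, and $q^{\lfloor Q/R\rfloor}=1$.
\end{itemize}
Condition \eqref{eq:k0} holds in all three cases. By \eqref{eq:final}, the better of the first two choices proves the first claim of the theorem, and the third proves the second. \qed

\section{Implementation details: inexact projections}\label{app:inexact}

We use the head and tail approximations of Hegde, Indyk and Schmidt \cite{HIS}, stated for general atoms. A \emph{tail oracle} returns $\mathsf T(y)\in\Sigma_{k_T}$ with $\|y-\mathsf T(y)\|\le c_T\|y-x\|$ for all $x\in\Sigma_k$. A \emph{head oracle} returns a unit vector $\mathsf H(r)\in\Sigma_{k_H}$ with $\ip r{\mathsf H(r)}\ge c_H\ip rx$ for all unit $x\in\Sigma_{k+k_T}$. Here $c_T\ge1\ge c_H>0$ and $k_T\ge k$.

Put $\chi=(1+c_T)/c_H$ and $M=\lceil20\chi^2T\rceil$. Replace $\textsc{Threshold}(y_i)$ by the following step. Set $p_1=\mathsf T(z_{i-1})$. For $1\le m<M$, let $p_{m+1}$ be the point nearest to $y_i$ in
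\[
p_1+\spn\{p_m-p_1,\ \mathsf H(y_i-p_m)\}.
\]
Return $v_i=p_M$, and $z_i=p_m$ with probability $\frac{2m}{M(M-1)}$ for $1\le m<M$.

\begin{proposition}
Let $f$ satisfy Definition~\ref{def:rsc} with $s=T(k_T+Mk_H)=O(\sqrt\kappa\,k_T+\kappa\chi^2k_H)$. The modified algorithm returns $\widehat x\in\Sigma_s$ satisfying \eqref{eq:value}. An epoch uses $T$ gradients, $T$ tail calls and $O(\kappa\chi^2)$ head calls.
\end{proposition}

\begin{proof}
Each $p_m$ lies in $\Sigma_{k_T+Mk_H}$, so all $u_i$ and $x_i$ lie in $\Sigma_s$. The counts are immediate. Write $r_m=y_i-p_m$, $D_m=\|r_m\|^2$ and $\delta=\chi\|z_{i-1}-\xs\|$. By construction,
\[
r_m\perp p_m-p_1,\qquad D_m-D_{m+1}\ge\ip{r_m}{\mathsf H(r_m)}^2,\qquad\|\xs-p_1\|\le(1+c_T)\|z_{i-1}-\xs\| .
\]
Since $\xs-p_1\in\Sigma_{k+k_T}$, it follows that
\[
2\ip{r_m}{\xs-p_m}=2\ip{r_m}{\xs-p_1}\le2\delta\sqrt{D_m-D_{m+1}}\le\frac{D_m-D_{m+1}}{\theta_m}+\theta_m\delta^2 .
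\]
The left side equals $D_m+\|p_m-\xs\|^2-\|y_i-\xs\|^2$. Rearranging,
\[
D_{m+1}\le(1-\theta_m)D_m+\theta_m\big(\|y_i-\xs\|^2-\|p_m-\xs\|^2+\theta_m\delta^2\big).
\]
By \eqref{eq:tele},
\[
\|y_i-v_i\|^2+\E_i\|z_i-\xs\|^2\le\|y_i-\xs\|^2+4\delta^2/M .
\]
Use this in place of Lemma~\ref{lem:pyth} in the proof of Lemma~\ref{lem:inv}. It gives $\E_iV_i\le V_{i-1}+2B_i\delta^2/M$.

We have $B_i\le2B_{i-1}$, because $i(3-i)\le4\kappa$. With the indicators $G_i$ from the proof of Theorem~\ref{thm:upper}, $\frac{B_{i-1}}2\|z_{i-1}-\xs\|^2\le V_{i-1}$ whenever $G_{i-1}=1$. Therefore
\[
\E_i[G_iV_i]\le(1+8\chi^2/M)\,G_{i-1}V_{i-1}.
\]
As $(1+8\chi^2/M)^T\le e^{2/5}<\frac32$, we again have $\E[G_TV_T]\le\frac32\E[G_0V_0]$. The rest of the proof of \eqref{eq:value} is unchanged.
\end{proof}

\end{document}
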